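# The Cost of Stable Minimax Reconstruction for Mean-Square Data Norms, and a Converse to Ball's Extension Theorem for $\ell_2$-Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*— The minimax robust reconstruction of a function in a reproducing kernel Hilbert space (RKHS), from observations known up to a convex set, can be very sensitive to the nominal observations. This paper determines the cost of removing that sensitivity when the observations come in $N$ batches, each batch is measured in an arbitrary normed space $X$, and the batches are combined in mean square. Consider functions of norm at most $R$, nominal observations with a feasibility margin $\delta$, and $\varepsilon\le 1/100$. In the worst case over $N$, the kernel and the convex set, the smallest Lipschitz constant of a map within $\varepsilon R$ of the minimax reconstruction is shown to be of order $B(X)R/(\varepsilon\delta)$. Here $B(X)$ is a barycentric form of Ball's Markov type 2 constant. For model classes that need not be convex, the worst-case cost of joint accuracy and stability, relative to a two-point bound, is of the order of the Markov type 2 constant itself. As a consequence, the Lipschitz extension constant from $\ell_2(X)$ into Hilbert space is equivalent to the Markov type 2 constant of $X$. For a single batch with a $p$-norm, the optimal order is also found and is attained by a convex program.**

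## I. Introduction

We consider the reconstruction of an element $f$ of a real Hilbert space $\mathcal H$, with norm $|\cdot|$, from approximate knowledge of $\Lambda f$. Here $\Lambda$ is a bounded linear map into a real normed space $E$ with norm $\|\cdot\|$. In the main example, $\mathcal H$ is an RKHS on $\mathbb R^d$ and $\Lambda f$ lists the values of $f$ at finitely many points.[^1] Given $R>0$, a closed convex set $\mathcal C\subset E$ and a nominal observation $y$, the *uncertainty set* is

$$\mathcal U(y)=\{f\in\mathcal H:\ |f|\le R,\ \Lambda f\in y+\mathcal C\}. \tag{1}$$

When this set is nonempty, let $\hat f(y)$ be its element of least norm. Barton [1] proved that if $\Lambda$ is not injective, then $\hat f(y)$ minimizes the largest distance to $\mathcal U(y)$. The minimum is $r=(R^2-|\hat f(y)|^2)^{1/2}$. Moreover, every $g\in\mathcal H$ satisfies

$$r^2+|g-\hat f(y)|^2\le\sup_{f\in\mathcal U(y)}|g-f|^2\le\big(r+|g-\hat f(y)|\big)^2, \tag{2}$$

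where the first inequality comes from testing $f=\hat f(y)\pm w$ with $\Lambda w=0$ and $|w|=r$. A reconstruction is therefore nearly minimax exactly when it is close to $\hat f$.

Barton also asked how $\hat f(y)$ responds when $y$ moves and $\mathcal C$ stays fixed. His geometric examples show that the response can be very large, although it is mild for certain product sets. This leaves open how stable a nearly minimax reconstruction can be.

To make the question precise, let $D_\delta$ be the set of $y$ such that $\mathcal U(y')\ne\varnothing$ whenever $\|y'-y\|\le\delta$. Let $\sigma_\varepsilon(E)$ be the infimum of all $L$ such that, for every $\mathcal H,\Lambda,\mathcal C,R$ and $\delta>0$, some map $F:D_\delta\to\mathcal H$ satisfies

$$|F(y)-\hat f(y)|\le\varepsilon R,\qquad |F(y)-F(y')|\le L\,\frac R\delta\,\|y-y'\|. \tag{3}$$

No other condition is placed on $F$. In particular, finiteness of $\sigma_\varepsilon(E)$ gives a stability bound that does not depend on the Gram matrix.

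We treat the data spaces $E=\ell_2^N(X)$, with norm $(\sum_{i\le N}\|x_i\|_X^2)^{1/2}$, where $X$ is arbitrary. They describe batches of scalar observations, or samples of a vector-valued function. We determine $\sup_N\sigma_\varepsilon(\ell_2^N(X))$ up to absolute constants, jointly in $X$ and $\varepsilon$. We also solve the corresponding problem for arbitrary model classes. Both answers are expressed through reversible Markov chains in $X$.

Reconstruction from inaccurate data is a classical part of optimal recovery [2]. For ellipsoidal constraints, linear regularization is optimal [3, 4]. For general convex constraints, minimum-norm points are known to satisfy Hölder estimates with exponent $1/2$ [5]. Cohen, DeVore, Petrova and Wojtaszczyk [6] obtained stable decoders from Kirszbraun's theorem. Beyond Hilbert spaces, the main extension theorem is that of Ball [7], a nonlinear counterpart of Maurey's theorem [8]. It states that Markov type 2 is *sufficient* for extending Lipschitz maps into Hilbert space. Naor, Peres, Schramm and Sheffield [9] verified this condition for 2-uniformly smooth spaces. Lower bounds for extension in particular spaces go back to Johnson and Lindenstrauss [10], and the converse of Maurey's linear theorem was studied in [11].

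Our upper bounds follow the methods of [6, 7]. The main contribution is *necessity*: from any chain that moves quickly in $X$, we build a reconstruction problem that no stable map can solve. To our knowledge, the resulting converse to Ball's theorem is new. The construction uses three earlier ideas: random walks on graphs of large girth [12], finite models of processes indexed by free groups [13], and Hilbert space embeddings of homology covers [14, 15].

Section II contains the main results and their proofs. Section III treats the $p$-norms and connects the results with smoothing, and Section IV lists the questions that remain.

[^1]: Every finite-dimensional pair $(\mathcal H,\Lambda)$ arises in this way. Let the function take the values $\Lambda f$ at the observation points, the coordinates of $f$ at further points, and zero elsewhere. Adding functions that vanish at the observation points changes neither $\hat f$ nor the best constant in (3).

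## II. Results

A *chain* will mean a stationary reversible Markov chain $(W_t)$ on a finite set $\Omega$, with transition operator $P$ and positive stationary law $\pi$. For $x:\Omega\to X$, put $\eta=\|x(W_1)-x(W_0)\|_{L_2}$. Let $M(X)$ and $B(X)$ be the least constants, possibly infinite, such that

$$\|x(W_t)-x(W_0)\|_{L_2}\le M(X)\sqrt t\,\eta,\qquad \|P^tx-x\|_{L_2}\le B(X)\sqrt t\,\eta \tag{4}$$

for all chains, all $x$ and all $t\ge1$. Thus $M(X)$ is Ball's Markov type 2 constant, while $B(X)$ controls only the barycenter of $x(W_t)$ given $W_0$.

Jensen's inequality gives $B(X)\le M(X)$. Neither constant changes when $X$ is replaced by $\ell_2^N(X)$ or $\ell_2(X)$. By the spectral theorem, $M=1$ for a Hilbert space. By continuity, it suffices to test (4) on *rational* chains, for which the law of $(W_0,W_1)$ takes rational values.

*Theorem 1.* For every nonzero normed space $X$ and $0<\varepsilon\le1/100$,

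$$10^{-6}\,\frac{B(X)}{\varepsilon}\le\sup_N\sigma_\varepsilon\big(\ell_2^N(X)\big)\le4\,\frac{B(X)}{\varepsilon}.$$

The bound $\sigma_\varepsilon(E)\le4B(E)/\varepsilon$ holds for every normed space $E$. When $B(E)<\infty$, it is achieved by a map that also satisfies $|F(y)|\le R$ and $\operatorname{dist}(\Lambda F(y)-y,\mathcal C)\le\varepsilon^2\delta/2$.

For the second result, let $\mathcal F\subset\mathcal H$ be an arbitrary nonempty model class and $\Delta>0$ a noise level. For $F:E\to\mathcal H$, put

$$J(F)=\sup_{f\in\mathcal F,\ \|y-\Lambda f\|\le\Delta}|F(y)-f|+\Delta\operatorname{Lip}(F),\qquad \ell=\sup_{f,g\in\mathcal F}\frac{|f-g|}{\Delta+\|\Lambda f-\Lambda g\|}.$$

The triangle inequality gives the *two-point bound* $J(F)\ge\Delta\ell/2$. Let $\tau(E)$ be the infimum of all $L$ such that every such problem with $\ell<\infty$ has a map with $J(F)\le L\Delta\ell$. Then $\tau(E)\ge1/2$.

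Let $e(E)$ be the least constant such that every Lipschitz map from a subset of $E$ into a Hilbert space extends to $E$, with its Lipschitz constant multiplied by at most $e(E)$. Ball's theorem [7] (see also [16]) states that $e(E)\le A\,M(E)$ for an absolute constant $A$.

*Theorem 2.* For every nonzero normed space $X$,

$$\frac{M(X)}{28}\le\sup_N\tau\big(\ell_2^N(X)\big)\le8\,e\big(\ell_2(X)\big)\le8A\,M(X).$$

In particular, $e(\ell_2(X))<\infty$ if and only if $X$ has Markov type 2.

The proof of Theorem 1 rests on four lemmas. The first supplies the upper bound with the one property of $\hat f$ that it needs.

*Lemma 1.* If $y\in D_\delta$ and $|g|\le R$, then

$$\langle\hat f(y),\hat f(y)-g\rangle\le\frac{2R^2}{\delta}\operatorname{dist}(\Lambda g-y,\mathcal C).$$

*Proof.* Since $\hat f(y)$ has least norm, $\langle\hat f(y),\hat f(y)-g'\rangle\le0$ for every $g'\in\mathcal U(y)$. Suppose that $g\in\mathcal U(y+u)$ with $u\neq0$. Put $y'=y-\delta u/\|u\|$ and $\theta=\|u\|/(\|u\|+\delta)$. Then $g'=(1-\theta)g+\theta\hat f(y')$ belongs to $\mathcal U(y)$, and $|g-g'|\le2R\|u\|/\delta$. Taking the infimum over $u$ proves the lemma. ■

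The next two lemmas build the geometry used in both lower bounds. Lemma 2 turns the average behavior of a chain into the behavior of *every* short path in a finite graph.

*Lemma 2.* Given a rational chain and integers $k\ge3$, $n\ge2$, there exist

- a finite connected $2n$-regular graph $G$ of girth greater than $k$, and
- random labels $\xi(v)\in\Omega$ on its vertices, defined on a finite probability space $\Sigma$,

with the following property. Along every non-backtracking path $v_0,\dots,v_j$ with $j\le k$, the sequence $(\xi(v_0),\dots,\xi(v_j))$ has the law of $(W_0,\dots,W_j)$.

*Proof.* Let $\mathbb F$ be the free group on $n$ generators, with the Cayley tree whose edges join $w$ to $ws$. Run the chain outward from the identity, independently along different branches. This gives a process $(W_w)_{w\in\mathbb F}$, whose law is invariant under left translation by reversibility.

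Let $T$ be the set of words of length at most $k$. By rationality, $(W_w)_{w\in T}$ can be realized on a finite set $\Sigma$ with uniform measure. For a generator $s$, the families $(W_w)$ and $(W_{sw})$, indexed by $w\in T\cap s^{-1}T$, have the same law. Hence there is a permutation $\omega\mapsto\omega s$ of $\Sigma$ such that

$$W_w(\omega s)=W_{sw}(\omega)\quad\text{whenever }w,sw\in T.$$

The inverse permutation satisfies the same identity with $s^{-1}$ in place of $s$. These permutations define a right action of $\mathbb F$. Applying the identity one letter at a time gives $W_{\mathrm{id}}(\omega w)=W_w(\omega)$ for $w\in T$.

Free groups are residually finite. We can therefore choose a normal subgroup of finite index that acts trivially on $\Sigma$ and meets $T$ only in the identity. Let $G$ be the Cayley graph of the quotient, and put $\xi(v)(\omega)=W_{\mathrm{id}}(\omega v)$. A non-backtracking path from $v$ is given by a reduced word $s_1\cdots s_j$, and its labels are $W_{s_1\cdots s_i}(\omega v)$. Since $\omega v$ is uniform, they have the stated law. ■

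Orient the edges of $G$ and fix a vertex $o$. Let $\mathcal V$ be the set of integer flows $c$ on $G$ that carry one unit from $o$ to some vertex $v(c)$; circulations are included, with $v(c)=o$. Let $h(c,c')$ be the $\ell_1$ distance between two flows.

*Lemma 3.* If $n=500k$, there are a finite set $V\subset\mathcal V$ and a chain $(Z_t)$ on $V$ with the following properties.

(i) If $h(c,c')=j\le k$, then $c'-c$ is the unit flow along a non-backtracking path of length $j$ from $v(c)$ to $v(c')$.

(ii) We have $h(Z_0,Z_1)\le1$. For each $s\le k$, we have $h(Z_0,Z_s)=s$ with probability at least $0.998$.

(iii) For each $r>0$, there are linearly independent unit vectors $\varphi_r(c)$, $c\in V$, with $\langle\varphi_r(c),\varphi_r(c')\rangle=e^{-h(c,c')/r}$.

*Proof.* In (i), the support of $c'-c$ has at most $k$ edges, so it is a forest. A flow in a forest is determined by its sources and sinks, which gives the claim.

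For (ii), consider the symmetric walk on $\mathcal V$ that adds a unit flow leaving $v(c)$ along a uniformly chosen edge. Its endpoint performs simple random walk on $G$. This walk backtracks during the first $k$ steps with probability at most $k/(2n)=0.001$. If it does not backtrack, it uses distinct edges.

The integer circulations form a lattice that acts freely on $\mathcal V$, has finitely many orbits, and commutes with the walk. Let $V$ be the union of the translates of a set of orbit representatives by a large lattice box, and suppress moves that leave $V$. The uniform law is then reversible. For a large enough box, a move is suppressed during the first $k$ steps with probability at most $0.001$.

For (iii), the function $i\mapsto e^{-|i|/r}$ on $\mathbb Z$ has a strictly positive Fourier series. Its product over the edges is therefore strictly positive definite. ■

Given $\eta>0$, we will use the auxiliary vectors $z(c)=\eta\sqrt k\,\varphi_k(c)$. We regard them as elements of $\ell_2^{|V|}(X)$ by means of a fixed unit vector of $X$. They move slowly, yet they separate the pairs that (i) does not control:

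$$\|z(c)-z(c')\|^2\le2\eta^2\ \text{ if }h(c,c')\le1,\qquad \|z(c)-z(c')\|\ge\eta\sqrt k\ \text{ if }h(c,c')>k. \tag{5}$$

The fourth lemma encodes a finite configuration as a problem of the form (1). For a probability measure $\mu$ on a finite set, we write $\mu Y=\sum_c\mu(c)Y(c)$.

*Lemma 4.* Let $E=E_0\oplus E_1$, where the projection onto $E_0$ has norm one, and let $H$ be a finite-dimensional Hilbert space with $\dim H<\dim E_1$. Let $Y$ and $\varphi$ map a finite set $V$ into $E_0$ and into the unit sphere of $H$, respectively. Let $\Delta>0$, $0<\varepsilon\le1/100$ and $L>\sigma_\varepsilon(E)$. Then there are probability measures $\mu_c$ on $V$ and a map $F_0:V\to H$ such that

$$\|\mu_cY-Y(c)\|\le\frac\Delta2,\qquad|F_0(c)-\mu_c\varphi|\le0.03,\qquad|F_0(c)-F_0(c')|\le\frac{300\,\varepsilon L}{\Delta}\|Y(c)-Y(c')\|.$$

*Proof.* Put $\rho=100\varepsilon\le1$ and $\mathcal H=\mathbb R\oplus H$. Let $\Gamma\subset E_0\times\mathcal H$ consist of the pairs $(x,(a,\rho\,\mu\varphi))$ for which $\mu$ is a probability measure on $V$ and

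$$a\ge1+\|\rho^2\mu Y-x\|/\Delta.$$

This set is closed and convex. Choose an injective linear map $\Lambda:\mathcal H\to E_1$ with a bounded left inverse $\Lambda'$, scaled so that $|\Lambda'u|\le1/2$ whenever $u\in E_1$ and $\|u\|\le2\Delta$. Put

$$\mathcal C=\{x+u:\ x\in E_0,\ u\in E_1,\ (-x,\Lambda'u)\in\Gamma\},\qquad R=3,\qquad\delta=\Delta.$$

Then $f\in\mathcal U(x+u)$ if and only if $|f|\le3$ and $(x,f-\Lambda'u)\in\Gamma$.

The point $y_c=\rho^2Y(c)$ lies in $D_\delta$. Indeed, after a perturbation of norm at most $\Delta$ with $E_1$-component $u$, the element $(2,\rho\varphi(c))+\Lambda'u$ is admissible, and its norm is at most $\sqrt5+1/2<3$.

Write $\hat f(y_c)=(a,\rho\,\mu_c\varphi)$, where $\mu_c$ satisfies the inequality defining $\Gamma$. Since $(1,\rho\varphi(c))\in\mathcal U(y_c)$, we have $a\le\sqrt{1+\rho^2}\le1+\rho^2/2$. This gives the first assertion. Now take $F$ as in (3), and let $F_0(c)$ be $\rho^{-1}$ times the $H$-component of $F(y_c)$. The other two assertions are the two inequalities in (3). ■

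*Proof of Theorem 1.* We begin with the upper bound. Normalize $R=1$, assume that $B=B(E)<\infty$, and put $L=4B/(\varepsilon\delta)$ and

$$p_y(g)=|g-\hat f(y)|^2+\frac2\delta\operatorname{dist}(\Lambda g-y,\mathcal C)-\varepsilon^2.$$

We seek an $L$-Lipschitz map $F$ into the unit ball with $p_y(F(y))\le0$ for all $y$. The constraints are convex and weakly closed, and a product of balls is weakly compact. It therefore suffices to treat a finite set $\Omega\subset D_\delta$ with at least two points.

By the minimax theorem, it further suffices to show the following. For any positive weights $\pi_y$ with sum one and any positive symmetric weights $w_{yy'}$, some $F$ satisfies

$$\sum_y\pi_yp_y(F(y))+\mathcal E(F)-L^2\mathcal E(x)\le0, \tag{6}$$

where $x(y)=y$ and $\mathcal E(g)=\sum_{y\ne y'}w_{yy'}\|g(y)-g(y')\|^2$.

Take an integer $t$ and put $a=16B^2\mathcal E(x)\,t/(\varepsilon^4\delta^2)$. Define $P(y,y')=w_{yy'}/(a\pi_y)$ for $y\neq y'$, with the remaining mass on the diagonal. For large $t$ this is a chain with stationary law $\pi$ and spectrum in $[0,1]$. Set $F=P^t\hat f$.

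Convexity of $\mathcal C$ gives $\operatorname{dist}(\Lambda F(y)-y,\mathcal C)\le\|P^tx(y)-y\|$. By (4), the mean of the right side is at most $B\sqrt{t\,\mathcal E(x)/a}=\varepsilon^2\delta/4$. Lemma 1 now yields

$$q:=\langle\hat f,(I-P^t)\hat f\rangle_{L_2(\pi)}\le\varepsilon^2/2.$$

For $\lambda\in[0,1]$, both $(1-\lambda^t)^2$ and $t(1-\lambda)\lambda^{2t}$ are at most $1-\lambda^t$. Hence $\|F-\hat f\|_{L_2}^2\le q$ and

$$\mathcal E(F)=2a\langle F,(I-P)F\rangle_{L_2(\pi)}\le2aq/t\le L^2\mathcal E(x).$$

These estimates prove (6). Since $B(\ell_2^N(X))=B(X)$, the upper bound follows.

For the lower bound, let $L>\sup_N\sigma_\varepsilon(\ell_2^N(X))$. Fix a rational chain and $x:\Omega\to X$ with $\eta>0$, and put

$$b=\max_{j\ge1}\frac{\|x-P^jx\|_{L_2}}{\sqrt j\,\eta}.$$

The maximum exists because the numerator is bounded. We may assume that $b>0$, and must show that $L\ge10^{-6}b/\varepsilon$. Let $t$ attain the maximum. Put $g=x-P^tx$ and $\gamma=\|g\|_{L_2}=b\sqrt t\,\eta$. Fix an integer $k\ge96t$ with $\sqrt k\ge2\|x\|_{L_2}/\eta$.

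*Step 1: randomizing the speed.* Let $P_\alpha=(1-\alpha)I+\alpha P$. The beta integral gives $\int_0^1P_\alpha^j\,d\alpha=(j+1)^{-1}\sum_{i=0}^jP^i$. Also,

$$\sum_{i=0}^jP^ig=\sum_{i=0}^{t-1}P^i(x-P^{j+1}x).$$

Since $P$ is a contraction on $L_2(\pi;X)$, the definition of $b$ shows that

$$\Big\|\int_0^1P_\alpha^jg\,d\alpha\Big\|_{L_2}\le\gamma\sqrt{\frac t{j+1}}.$$

Let $\bar P_j$ be the average of $P_\alpha^j$ over $\alpha\in\{1/m,2/m,\dots,1\}$. For large $m$, we have $\|\bar P_jg\|_{L_2}\le\gamma/2$ whenever $16t\le j\le k$.

Consider the rational chain on pairs $(\alpha,u)$ that draws $\alpha$ once and then moves $u$ by $P_\alpha$. Apply Lemmas 2 and 3 to it. Functions on $\Omega$ are regarded as functions of the pair.

*Step 2: the data.* Define

$$Y(c)=\big(x(\xi(v(c))),\,z(c)\big)\in L_2(\Sigma;X)\oplus_2\ell_2^{|V|}(X).$$

This space is isometric to $\ell_2^{N_0}(X)$ for some $N_0$. By (5), $\|Y(Z_1)-Y(Z_0)\|\le\sqrt3\,\eta$. Apply Lemma 4 with $\varphi=\varphi_{16t}$ and $\Delta=\gamma/8$, using $|V|+1$ further copies of $X$ for $E_1$. We obtain $\mu_c$ and $F_0$, with $\|\mu_cY-Y(c)\|\le\gamma/16$.

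*Step 3: the measure $\mu_c$ is localized near $c$.* Write $h=h(c,c')$. Pairing the second component of $Y(c)-\mu_cY$ with $\varphi_k(c)$ gives

$$\eta\sqrt k\sum_{c'}\mu_c(c')(1-e^{-h/k})\le\gamma/16,\qquad\text{so}\qquad\mu_c\{h>k\}\le\frac{\gamma}{8\eta\sqrt k}. \tag{7}$$

Next choose a unit vector $g^*\in L_2(\pi;X^*)$ with $\langle g^*,g\rangle=\gamma$, and put $x^*=(I-P^t)g^*$. The functional $x^*(\xi(v(c)))$ on $L_2(\Sigma;X)$ has norm at most 2. Let $\kappa(c')$ be its value on the first component of $Y(c')$. If $h\le k$, then Lemmas 2 and 3(i) and reversibility give

$$\kappa(c')=\langle x^*,\bar P_hx\rangle=\langle g^*,\bar P_hg\rangle.$$

Thus $\kappa(c)=\gamma$, and

- $\kappa(c')\le\gamma$ if $h<16t$;
- $\kappa(c')\le\gamma/2$ if $16t\le h\le k$;
- $\kappa(c')\le2\|x\|_{L_2}$ if $h>k$.

On the other hand, $\mu_c\kappa\ge\gamma-2\gamma/16$. By (7) and the choice of $k$, the terms with $h>k$ contribute at most $\gamma/8$. With $p=\mu_c\{h<16t\}$, it follows that $3/4\le p+(1-p)/2$, so $p\ge1/2$. Consequently $\psi(c)=\mu_c\varphi$ satisfies

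$$|\psi(c)|\le1,\qquad\langle\psi(c),\varphi(c)\rangle\ge\frac1{2e}.$$

*Step 4: a stable map cannot follow $\psi$.* Let $s=48t$. The Markov property, reversibility and Lemma 3(ii) give

$$\big\|\mathbb E[\varphi(Z_0)\mid Z_s]\big\|_{L_2}^2=\mathbb E\langle\varphi(Z_0),\varphi(Z_{2s})\rangle\le e^{-6}+0.002<0.07^2.$$

Hence

$$\|\psi(Z_0)-\psi(Z_s)\|_{L_2}\ge\mathbb E\langle\psi(Z_0)-\psi(Z_s),\varphi(Z_0)\rangle\ge\frac1{2e}-0.07>0.11.$$

Since $|F_0-\psi|\le0.03$ and $M(H)=1$, we conclude that

$$0.05\le\|F_0(Z_s)-F_0(Z_0)\|_{L_2}\le\sqrt s\cdot\frac{300\,\varepsilon L}{\Delta}\cdot\sqrt3\,\eta=\frac{28800\,\varepsilon L}{b}.$$

Thus $L\ge10^{-6}b/\varepsilon$. Taking the supremum over chains and functions proves the theorem. ■

For Theorem 2, we need a displacement that stays large over an arbitrarily long range of times. The last lemma obtains this from a large displacement at one time.

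*Lemma 5.* Suppose that a rational chain and $x:\Omega\to X$ satisfy $\|x(W_t)-x(W_0)\|_{L_2}=m\sqrt t\,\eta$, with $m\ge2$ and $\eta>0$. For every $k\ge t$, there are a rational chain $(W'_i)$ and an antisymmetric function $\theta$ of two of its states, with values in some $\ell_2^q(X)$, such that

$$d'(j):=\Big\|\sum_{i<j}\theta(W'_i,W'_{i+1})\Big\|_{L_2}$$

satisfies $d'(1)\le\eta$ and $d'(j)^2\ge m^2\eta^2j/128$ for $t\le j\le k$.

*Proof.* Put $d(j)=\|x(W_j)-x(W_0)\|_{L_2}$. From a common stationary state, run three conditionally independent copies of the chain for $i$, $i$ and $j-i$ steps. The triangle inequality for their endpoints gives $d(2i)\le2d(j)$ whenever $i\le j$. Hence $d(t)\le2d(j)+\eta$ for $j\ge t$. Since $d(t)\ge2\eta$, we obtain

$$d(j)\ge d(t)/4\qquad(j\ge t). \tag{8}$$

Give each state a color $a\in\{1,\dots,q\}$, where $q=k(k+1)$. At each step, the new chain resamples the color uniformly with probability $p=1/(2t)$. Otherwise it keeps the color and moves the state by $P$. This chain is reversible and rational. Let $\theta((u,a),(u',a'))$ be $x(u')-x(u)$, placed in coordinate $a$, if $a=a'$, and zero otherwise. Then $d'(1)\le\eta$.

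The resampling times divide the first $j$ steps into runs. Conditionally on these times, the colors of the runs are distinct with probability at least $1/2$. In that case the runs occupy different coordinates, and a run of $i$ moves contributes $d(i)^2$ to the conditional expectation of the squared norm. The expected number of runs with at least $t$ moves is

$$(1-p)^t\big(1+p(j-t)\big)\ge\frac j{4t}.$$

By (8), $d'(j)^2\ge\frac12\cdot\frac j{4t}\cdot\frac{d(t)^2}{16}$, as claimed. ■

*Proof of Theorem 2.* The last inequality is Ball's theorem applied to $\ell_2(X)$.

For the middle inequality, take a maximal $\Delta$-separated subset of $\Lambda\mathcal F$, and assign to each of its points a preimage in $\mathcal F$. This map is $2\ell$-Lipschitz, so it has an extension $F$ with $\operatorname{Lip}(F)\le2\ell\,e(E)$. Comparison with a nearby point of the separated set bounds the error of $F$ by $2\ell\Delta+2\Delta\operatorname{Lip}(F)$. Hence $\tau(E)\le8e(E)$. Also $e(\ell_2^N(X))\le e(\ell_2(X))$, by restriction.

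For the first inequality, let $L>\sup_N\tau(\ell_2^N(X))$, and consider a rational chain with $\|x(W_t)-x(W_0)\|_{L_2}=m\sqrt t\,\eta$ and $\eta>0$. We show that $m\le28L$. Since $L\ge1/2$, we may assume that $m\ge2$.

Fix integers $K\ge t$ and $k\ge2m^2K$. Apply Lemma 5, and then apply Lemmas 2 and 3 to the resulting chain. Define

$$Y(c)=\Big(\sum_{(u,v)}c(u,v)\,\theta(\xi(u),\xi(v)),\ z(c)\Big),\qquad f_c=m\eta\sqrt K\,\varphi_K(c),$$

where the sum is over the oriented edges of $G$. The first component lies in $L_2(\Sigma;\ell_2^q(X))$, so $Y$ takes values in a space isometric to some $\ell_2^N(X)$.

If $h=h(c,c')\le k$, then by Lemmas 2 and 3(i) the first components of $Y(c)$ and $Y(c')$ are at distance exactly $d'(h)$. In particular, $\|Y(Z_1)-Y(Z_0)\|\le\sqrt3\,\eta$.

Let $\mathcal F=\{f_c:c\in V\}$, let $\mathcal H$ be its span, and put $\Delta=m\eta\sqrt t$. By linear independence, we can define $\Lambda f_c=Y(c)$. We have $|f_c-f_{c'}|^2\le2m^2\eta^2\min(h,K)$. Hence $|f_c-f_{c'}|$ is at most

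- $\sqrt2\,\Delta$ if $h<t$;
- $16\|Y(c)-Y(c')\|$ if $t\le h\le k$, by Lemma 5;
- $\|Y(c)-Y(c')\|$ if $h>k$, by (5) and the choice of $k$.

Thus $\ell\le16$, and there is a map $F$ with $\operatorname{Lip}(F)\le16L$ and $|F(Y(c))-f_c|\le16L\Delta$ for all $c$. Lemma 3(ii) gives

$$\|f_{Z_K}-f_{Z_0}\|_{L_2}^2\ge0.998\cdot2(1-e^{-1})\,m^2\eta^2K\ge m^2\eta^2K.$$

Applying $M(\mathcal H)=1$ to $F\circ Y$, we obtain

$$m\eta\sqrt K\le32L\,m\eta\sqrt t+16L\sqrt{3K}\,\eta.$$

Divide by $\eta\sqrt K$ and let $K\to\infty$. This gives $m\le16\sqrt3\,L\le28L$ and completes the proof. ■

## III. Discussion

The examples in [1] use balls of the $p$-norms for $p=1,2,\infty$. For such norms, a single batch already exhibits the full cost of stability, and the optimal order can be reached by convex programming.

*Proposition 1.* Let $1\le p\le\infty$, $N\ge4$ and $0<\varepsilon\le1/100$. Up to absolute constants, $\sigma_\varepsilon(\ell_p^N)$ equals $S_{p,N}/\varepsilon$, where

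$$S_{p,N}=\begin{cases}N^{1/p-1/2},&p\le2,\\ \sqrt{\min(p,\log N)},&p>2.\end{cases}$$

The upper bound is attained by the program (10) below. A lower bound of order $S_{p,N}$ holds even when $\mathcal C$ is a ball of the $p$-norm.

*Proof.* Suppose that a norm $\nu\ge\|\cdot\|$ satisfies

$$\nu(x+u)^2+\nu(x-u)^2\le2\nu(x)^2+2S^2\|u\|^2. \tag{9}$$

For $p\le2$, take $\nu=N^{1/p-1/2}\|\cdot\|_2$. For $p>2$, take $\nu=\|\cdot\|_q$ with $q=\min(p,\max(2,\log N))$, and use the inequality $\|x+u\|_q^2+\|x-u\|_q^2\le2\|x\|_q^2+2(q-1)\|u\|_q^2$ [17]. In both cases, $S$ is at most a constant times $S_{p,N}$. Define

$$F(y)=\arg\min_f\big\{|f|^2+\lambda\operatorname{dist}_\nu(\Lambda f-y,\mathcal C)^2\big\},\qquad\lambda=\frac{4R^2}{\varepsilon^2\delta^2}, \tag{10}$$

and let $\Psi(y)$ be the minimum value. Convexity and (9) give

$$\tfrac12|F(y+u)-F(y-u)|^2\le\Psi(y+u)+\Psi(y-u)-2\Psi(y)\le2\lambda S^2\|u\|^2.$$

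Hence $\operatorname{Lip}(F)\le2SR/(\varepsilon\delta)$. For $y\in D_\delta$, let $d=\operatorname{dist}(\Lambda F(y)-y,\mathcal C)$. Then $|F(y)|^2+\lambda d^2\le|\hat f(y)|^2$, so Lemma 1 gives

$$|F(y)-\hat f(y)|^2\le-\lambda d^2+4R^2d/\delta\le\varepsilon^2R^2.$$

For the lower bound, we use a cube argument in the manner of Enflo [18]. Let $V=\{-1,1\}^n$ and $\varphi(c)=c/\sqrt n$. Define a linear map $Y$ on $\mathbb R^n$ as follows.

- If $p\le2$, let $n=\lfloor(N-1)/2\rfloor$ and $Y(c)=n^{-1/p}c$.
- If $p>2$, let $n=\lfloor\min(p,\log_2N-1)\rfloor$ and $Y(c)=(\langle c,c'\rangle/n)_{c'\in V}$.

In both cases, at least $n+1$ coordinates of $\ell_p^N$ are unused. Neighboring vertices have images at distance at most a constant times $1/(S_{p,N}\sqrt n)$. Also, if $c\in V$, $\bar c\in\mathbb R^n$ and $\|Y(\bar c)-Y(c)\|\le1/2$, then $\langle\bar c,c\rangle\ge n/2$.

Pairing the vertices that differ in coordinate $i$, and summing over $i$, shows that every $F_0:V\to\mathbb R^n$ satisfies

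$$\mathbb E\langle F_0(c),\varphi(c)\rangle\le\frac{\sqrt n}2\max_{c,c'\text{ neighbors}}|F_0(c)-F_0(c')|, \tag{11}$$

where $c$ is uniform. Lemma 4 with $\Delta=1$ supplies a map for which the left side is at least $0.47$ and the right side is at most a constant times $\varepsilon L/S_{p,N}$. This proves the lower bound.

Finally, take $\mathcal H=\mathbb R^n$, $\Lambda=\sqrt n\,Y$, $R=1$ and $\delta=1/2$, and let $\mathcal C$ be the ball of radius $1/2$. Then $Y(c)\in D_\delta$. If $F$ satisfies (3), the left side of (11) for $F_0=F\circ Y$ is at least $1/2-\varepsilon$. This gives the last assertion. ■

For the three norms of [1], the cost of stability is therefore of order $\sqrt N/\varepsilon$, $1/\varepsilon$ and $\sqrt{\log N}/\varepsilon$, respectively.

### A. *Connections with Smoothing and with Linear Invariants*

When $\nu$ is Euclidean and $\mathcal C=\{0\}$, the program (10) is the classical smoothing spline. Barton observed that smoothing with a fixed parameter is stable, whereas the minimax reconstruction need not be. Proposition 1 shows that, for the $p$-norms, penalizing the distance to $\mathcal C$ with a fixed parameter recovers stability at the best possible worst-case rate.

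The constants in (4) lie between two familiar invariants. Let $T_2(X)$ be the least constant such that

$$\Big\|\sum_i\epsilon_ix_i\Big\|_{L_2}\le T_2(X)\Big(\sum_i\|x_i\|^2\Big)^{1/2}$$

for independent random signs $\epsilon_i$. Apply (4) to this sum and to the walk on the $n$-cube, with $t=n\ge2$. Since $P^nx=(1-2/n)^nx$, we get $T_2(X)\le3B(X)$. In the other direction, $M(X)<\infty$ whenever $X$ has an equivalent 2-uniformly smooth norm [9].

A Banach lattice of type 2 has such a norm [19, Sec. 1.f]. For Banach lattices, the suprema in Theorems 1 and 2 are thus finite exactly when $X$ has type 2. For general Banach spaces, $T_2$ cannot replace $M$ in Theorem 2. Indeed, a recent preprint [20] shows that Markov type 2 forces superreflexivity, and there are nonreflexive spaces of type 2 [21].

## IV. Conclusion

For the data norms $\ell_2^N(X)$, uniformly in $N$, we have determined how stable a nearly minimax reconstruction can be. The answer is $B(X)/\varepsilon$ for the convex problem of [1]. For arbitrary model classes, the cost of joint accuracy and stability relative to the two-point bound is $M(X)$. The second result shows that Ball's sufficient condition for Lipschitz extension into Hilbert space is necessary for $\ell_2$-sums, with equivalent constants.

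Three questions remain. The general lower bounds use a large number of batches, and we do not determine $\sigma_\varepsilon(X)$ or $e(X)$ for a single copy of an arbitrary $X$. The general upper bounds are existence results, and the explicit method (10) requires a smooth norm. Finally, we do not know whether $B(X)$ and $M(X)$ are equivalent, that is, whether convexity of the uncertainty set lowers the cost of stability.

## References

[1] R. J. Barton, "Minimax robust function reconstruction in reproducing kernel Hilbert spaces," arXiv preprint, July 2007.

[2] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[3] A. A. Melkman and C. A. Micchelli, "Optimal estimation of linear operators in Hilbert spaces from inaccurate data," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[4] S. Foucart and C. Liao, "Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter?" *Constr. Approx.*, vol. 57, 2023.

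[5] H. Attouch and R. J.-B. Wets, "Quantitative stability of variational systems II: a framework for nonlinear conditioning," *SIAM J. Optim.*, vol. 3, 1993.

[6] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, 2022.

[7] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, 1992.

[8] B. Maurey, "Un théorème de prolongement," *C. R. Acad. Sci. Paris Sér. A*, vol. 279, 1974.

[9] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.

[10] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[11] P. G. Casazza and N. J. Nielsen, "The Maurey extension property for Banach spaces with the Gordon–Lewis property and related structures," *Studia Math.*, vol. 155, 2003.

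[12] N. Linial, A. Magen, and A. Naor, "Girth and Euclidean distortion," *Geom. Funct. Anal.*, vol. 12, 2002.

[13] L. Bowen, "Periodicity and circle packings of the hyperbolic plane," *Geom. Dedicata*, vol. 102, 2003.

[14] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, vol. 22, 2012.

[15] M. I. Ostrovskii, "Low-distortion embeddings of graphs with large girth," *J. Funct. Anal.*, vol. 262, 2012.

[16] M. Mendel and A. Naor, "Spectral calculus and Lipschitz extension for barycentric metric spaces," *Anal. Geom. Metr. Spaces*, vol. 1, 2013.

[17] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[18] P. Enflo, "On the nonexistence of uniform homeomorphisms between $L_p$-spaces," *Ark. Mat.*, vol. 8, 1969.

[19] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*. Springer, 1979.

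[20] OpenAI, "Nontrivial Markov type forces superreflexivity," preprint, github.com/openai/math, September 2026.

[21] R. C. James, "Nonreflexive spaces of type 2," *Israel J. Math.*, vol. 30, 1978.
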